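# PAIR-SO: Removing the Condition Number from Stochastic Optimization under Affine Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

SVRG-SO minimizes a smooth, strongly convex expectation whose stochastic gradients have variance at most $\sigma_0^2+\sigma_1^2\|\nabla f\|^2$. The individual losses need only be differentiable. Its analysis requires $\mathcal O((1+\sigma_1^2)\kappa^3)$ oracle calls per digit of accuracy, where $\kappa$ is the condition number, and accelerated methods require $\mathcal O((1+\sigma_1^2)\sqrt\kappa)$. We show that the same assumptions bound the noise in differences of loss values, with no dependence on $\kappa$. The resulting algorithm, **PAIR-SO**, reduces an initial gap $\Delta_1$ to $\varepsilon$ in dimension $d$ with
$$(1+\sigma_1^2)\,\mathrm{poly}(d,\ln\kappa)\ln(2\Delta_1/\varepsilon)+\mathcal O\big(\sigma_0^2/(\mu\varepsilon)\big)$$
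calls. When $\sigma_0=0$, a polylogarithmic dependence on $1/\varepsilon$ persists without smoothness or strong convexity. We also determine the minimax rate in the number of samples, using gradients only. After a burn-in nearly linear in $d$, this rate depends on neither $\kappa$ nor $d$.

## 1 INTRODUCTION

The subject of this paper is the problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x):=\mathbb E_\xi[F(x,\xi)],\tag{SO}$$
where $f$ is $L$-smooth and $\mu$-strongly convex, with condition number $\kappa=L/\mu$. The losses $F(\cdot,\xi)$ are differentiable, but they may be non-convex and their gradients need not be Lipschitz.

Sahoo [Sah22] adapted SVRG [JZ13] to (SO) under an affine variance bound. The resulting method, SVRG-SO, converges linearly up to a noise floor, with inner loops of length at least $18(1+\sigma_1^2)\kappa^3$. Stochastic gradient descent (SGD) has $\kappa$ in place of $\kappa^3$ [BCN18]. The best published bounds that we know of come from accelerated SGD [VBS19, CNK20]. They have $\sqrt\kappa$, and a statistical term that is optimal up to a logarithm.

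In high dimension, $\sqrt\kappa$ calls are needed even without noise [NY83]. In moderate dimension and without noise, cutting-plane methods depend only logarithmically on $\kappa$. The stochastic cutting-plane methods of [GZ20, MOSZ25] assume a uniform bound on the noise level, so they do not cover $\sigma_1>0$. Under a variance bound, the statistical term in [MOSZ25] also carries a factor $d$. The difficulty with $\sigma_1>0$ is that a large gradient in a steep direction creates noise in the flat directions, where it hides the signal.

We get around this by using a feature of SVRG, the evaluation of one sample at two points, and applying it to the loss instead of its gradient. Integrating the variance bound along the gradient flow shows that the noise in $F(x,\xi)-F(x',\xi)$ is controlled by the optimality gaps at $x$ and $x'$. This leads to an oracle complexity that is polynomial in $d$ and $\ln\kappa$, with the optimal statistical term (Theorem 1). It also leads to a result without smoothness or strong convexity (Theorem 2), two extensions proposed in [Sah22]. Separately, we find the optimal sample complexity after a burn-in (Theorem 3).

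Several of our tools are classical. Ellipsoid methods driven by noisy values appear in [NY83, AFH+11], value errors that shrink near the optimum in [BLNR15], and gradient estimates from values in [FKM05, DJWW15]. Those works assume a bound on the value noise or on the regularity of the losses, whereas we derive the bound from affine variance. We also use:

- the Łojasiewicz length estimate for gradient flows, as in [OV00];
- recursive regularization [AZ18];
- proximal extragradient steps with relative error [SS99], and weighted averaging [LSB12];
- rounding by shallow cuts [GLS88], of which [OW26] has a noisy version;
- robust gradient estimates that hold uniformly over a net [CSX17].

### 1.1 Notation and Preliminaries

**Gradient Noise.** As in [Sah22], the case $\sigma_0=0$ of the variance bound is called the Growth Condition (GC), and the case $\sigma_0>0$ the Weak Growth Condition (WGC).

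**Cost.** In one *call*, the method chooses $x$ and $x'$, and receives $\nabla F(x,\xi)$ and $F(x,\xi)-F(x',\xi)$ for a fresh $\xi$. When we count *samples*, each drawn $\xi$ may be stored and evaluated at any number of points.

We write $x^*$ for the minimizer, $\Delta(x)=f(x)-f(x^*)$ for the gap, and $\Delta_1>0$ for a known upper bound on $\Delta(X_1)$. The closed Euclidean ball is $\mathbb B(x,r)$, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim$ and $\mathcal O$ hide only such constants. We put $D=2d\ln(e\kappa)$.

Table 1: Cost of reaching expected gap $\varepsilon\le\Delta_1/4$, up to constants. Here $\ell=\ln(2\Delta_1/\varepsilon)$ and $\nu=\sigma_0^2/(\mu\varepsilon)$.

| Method | Reads | Counts | GC cost, divided by $1+\sigma_1^2$ | Added cost under WGC |
|---|---|---|---|---|
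| SVRG-SO, fixed step | gradients | calls or samples | $\kappa^3\ell$ | $\kappa\ell\nu$ |
| Accelerated SGD | gradients | calls or samples | $\sqrt\kappa\,\ell$ | $\nu$, up to a logarithm |
| Theorem 1 | gradients and losses | calls | $D^C\ell$ | $\nu$ |
| Theorem 3(i) | gradients | samples | $d\ln(2d\kappa)+\ell$ | $\nu$ |
| Lower bound for $\sigma_1\ge1$ | everything | samples | $\ell$ | $\nu$ |

## 2 MAIN RESULTS

We work under the four assumptions of [Sah22], with $L,\mu,\sigma_0,\sigma_1$ known.

**Assumption 1** ($L$-smoothness). *For all $x,y$, $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.*

**Assumption 2** ($\mu$-strong Convexity). *For all $x,y$, $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2$.*

**Assumption 3** (Unbiased Gradients). *For all $x$, $\mathbb E[\nabla F(x,\xi)]=\nabla f(x)$.*

**Assumption 4** (Affine Variance). *For all $x$,*
$$\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2.$$

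**Remark 1.** *The function $F$ is measurable in $\xi$ and differentiable in $x$. We make no assumption on the variance of its values, which may be infinite.*

**Remark 2.** *In [Sah22], Assumptions 3 and 4 are written at the iterates, starting from an arbitrary point. We state them directly for every point.*

Algorithm 1 has three subroutines, which are specified in Appendix C.

- PROX$(y,\lambda)$ approximately minimizes $f+\frac\lambda2\|\cdot-y\|^2$ by an ellipsoid method driven by loss differences.
- GUARD rejects a candidate that lies too far from the current point.
- REFINE computes a preconditioner and then takes clipped stochastic gradient steps.

**Algorithm 1** PAIR-SO

```
Input: X_1, number of epochs K, accuracy ε.
s² = σ_0² / ⌈1 + σ_1²⌉
for k = 1, ..., K do
    X_{k+1} = GUARD(X_k, PROX(X_k, μ/4))
end for
if s² ≤ με/2 then return X_{K+1}
else return GUARD(X_{K+1}, REFINE(X_{K+1}, n)), with n = ⌈C s²/(με)⌉
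```

### 2.1 Convergence Analysis

The analysis starts from the following lemma. All proofs are in the appendix.

**Lemma 1.** *Let $Z(x)=F(x,\xi)-f(x)$. Let $h$ be differentiable and convex, with minimum value $h(p)=0$. Suppose that, for some $a,b\ge0$,*
$$\|\nabla Z(x)\|_{L^2}\le a+b\|\nabla h(x)\|\quad\text{for all }x.$$
*If $h$ is $\lambda$-strongly convex, then*
$$\|Z(x)-Z(p)\|_{L^2}\le a\sqrt{2h(x)/\lambda}+b\,h(x).\tag{1}$$
*If $a=0$, the bound $b\,h(x)$ holds without strong convexity.*

In particular, Assumptions 2 and 4 give
$$\|Z(x)-Z(x^*)\|_{L^2}\le\sigma_0\sqrt{2\Delta(x)/\mu}+\sigma_1\Delta(x).$$

**Theorem 1** (strongly convex, oracle calls). *Under Assumptions 1–4, each epoch of Algorithm 1 makes at most $(1+\sigma_1^2)D^C$ calls, and the following hold.*

*(i) Under GC, for every $k\le K$,*
$$\mathbb E\,\Delta(X_{k+1})\le2^{-k}\Delta(X_1).\tag{2}$$

*(ii) Under WGC, let $0<\varepsilon\le\Delta_1$ and $K=\lceil\log_2(2\Delta_1/\varepsilon)\rceil$. The output has expected gap at most $\varepsilon$, and the total number of calls is at most*
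$$(1+\sigma_1^2)\,D^C\ln\frac{2\Delta_1}{\varepsilon}+\frac{C\sigma_0^2}{\mu\varepsilon}.\tag{3}$$

**Theorem 2** (convex, growth condition). *Let $f$ be convex and differentiable, and let Assumptions 3 and 4 hold with $\sigma_0=0$. Suppose that a known ball contains a minimizer of $f$, and that $\Delta\le M$ on this ball for a known $M$. For $0<\varepsilon\le M$, a point with expected gap at most $\varepsilon$ can be found with*
$$\mathcal O\big((1+\sigma_1^2)\,d^7\ln^4(2dM/\varepsilon)\big)$$
*calls.*

**Theorem 3** (strongly convex, samples). *Consider the problems that satisfy Assumptions 1–4 and $\Delta(X_1)\le\Delta_1$.*

*(i) If $N\ge C(1+\sigma_1^2)\,d\ln(2d\kappa)$, there is a method that reads only gradients of $N$ samples and returns $\widehat X$ with*
$$\mathbb E\,\Delta(\widehat X)\le\Delta_1\exp\Big(-\frac{cN}{1+\sigma_1^2}\Big)+\frac{C\sigma_0^2}{\mu N}.\tag{4}$$

*(ii) Let $\sigma_1\ge1$. For all $d,\kappa,N\ge1$ and every method that observes $N$ entire functions $F(\cdot,\xi_i)$, some problem in the class has*
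$$\mathbb E\,\Delta(\widehat X)\ge\max\left\{\Delta_1\exp\Big(-\frac{2N}{1+\sigma_1^2}\Big),\ \min\Big\{\frac{\Delta_1}2,\frac{\sigma_0^2}{16\mu N}\Big\}\right\}.\tag{5}$$

**Discussion.** The choice of path in Lemma 1 is essential. For $f(x)=(x_1^2+\kappa x_2^2)/2$, the point $(1,\kappa^{-1/2})$ has gap $1$. The integral of $\|\nabla f\|$ along the straight segment to the minimizer is at least $\sqrt\kappa/2$, while along the gradient flow it equals $1$.

Theorem 1 replaces $\sqrt\kappa$ by a polynomial in $d$ and $\ln\kappa$. By (5), for $\sigma_1\ge1$ and $\varepsilon\le\Delta_1/4$, the only possible slack in (3) is the factor $D^C$. The theorem has two limitations. It reads loss values, which SVRG-SO and accelerated SGD do not. Its exponent $C$ is also large, so it beats acceleration only once $\kappa$ exceeds a fixed power of $2d$.

Theorem 3 improves the accelerated sample bound whenever $d\ln(2d\kappa)+\ell\ll\sqrt\kappa\,\ell$. For large $\kappa$, this holds in every dimension once $\varepsilon$ is small enough. The result is statistical: its method evaluates each stored sample at a number of points exponential in $d$.

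## 3 CONCLUSION

An affine bound on gradient variance also controls differences of losses, in a way that ill-conditioning does not affect. This gives an oracle complexity polylogarithmic in $\kappa$, together with the optimal statistical term. When samples are counted, the condition number affects only a burn-in period. We have not determined the best power of $d$ in Theorem 1, or whether the burn-in of Theorem 3 must grow linearly with $d$.

## A Preliminaries

For the upper bounds, we replace $F$ by the average of $\lceil1+\sigma_1^2\rceil$ independent copies and call this average one *draw*. With $s$ as in Algorithm 1,
$$\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le s^2+\|\nabla f(x)\|^2.\tag{6}$$
We use two published facts.

**Robust means** [NY83, HS16]. Let $Y$ be a random vector with $\|Y-\mathbb EY\|_{L^2}\le v$, and let $\alpha,\delta\in(0,1]$. From $\mathcal O(\alpha^{-2}\ln(2/\delta))$ independent copies, and without knowing $v$, one can compute a vector within $\alpha v$ of $\mathbb EY$ with probability at least $1-\delta$. For gradients this gives an *$\alpha$-estimate*, meaning a vector $\hat g$ with
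$$\|\hat g-\nabla f(x)\|\le\alpha(s+\|\nabla f(x)\|).$$

**Shallow cuts** [GLS88, Section 3.3]. For $g\ne0$, the set $\{u\in\mathbb B(0,1):\langle g,u\rangle\le\|g\|/(2d)\}$ lies in an explicit ellipsoid whose volume is at most $e^{-c/d}$ times that of $\mathbb B(0,1)$.

A routine *succeeds* if all its robust estimates meet their error bounds. Every routine is stopped at its stated budget, and then returns its starting point if it has no answer. All cost bounds are therefore deterministic.

Let $p$ minimize $h=f+\frac\lambda2\|\cdot-y\|^2$. Then $\nabla f(p)=\lambda(y-p)$ and
$$\nabla h(x)=\big(\nabla f(x)-\nabla f(p)\big)+\lambda(x-p).$$
The two summands have a nonnegative inner product, so
$$\max\{\|\nabla f(x)-\nabla f(p)\|,\ \lambda\|x-p\|\}\le\|\nabla h(x)\|.\tag{7}$$

**Lemma 2.** *Let $\lambda\ge\mu$, and define the convex function $\psi(u)=\min_w\{\Delta(w)+\frac\lambda2\|w-u\|^2\}$. Then*
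$$\tfrac\mu4\|u-x^*\|^2\le\psi(u)\le\tfrac\lambda2\|u-x^*\|^2.\tag{8}$$
*Suppose that $v=\nabla f(x)$ satisfies $\|v+\lambda(x-z)\|\le(s'+\|v\|)/8$ for some $s'\ge0$. Put $q=\Delta(x)+(\|v\|^2+s'^2)/\lambda$. Then*
$$\psi(z)\le q,\qquad\langle v,z-u\rangle\ge\frac q4-\psi(u)-\frac{s'^2}\lambda\quad\text{for all }u.\tag{9}$$

*Proof.* The upper bound in (8) follows by taking $w=x^*$. The lower bound follows from $\Delta(w)\ge\frac\mu2\|w-x^*\|^2$ and $\mu\lambda/(\mu+\lambda)\ge\mu/2$. Next,
$$\frac\lambda2\|x-z\|^2\le\frac{(9\|v\|+s')^2}{128\lambda}\le\frac{\|v\|^2+s'^2}{\lambda},$$
which gives $\psi(z)\le q$. Finally, let $w$ attain $\psi(u)$ and add the three inequalities
$$\begin{aligned}
\langle v,z-x\rangle&\ge\frac{13\|v\|^2-s'^2}{16\lambda},\\
\langle v,x-w\rangle&\ge\Delta(x)-\Delta(w),\\
\langle v,w-u\rangle&\ge-\frac{\|v\|^2}{2\lambda}-\frac\lambda2\|w-u\|^2.
\end{aligned}$$
Their sum implies the second part of (9). □

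## B Proof of Lemma 1

*Proof.* Let $\gamma$ solve $\gamma'=-\nabla h(\gamma)$ with $\gamma(0)=x$. This is a deterministic $C^1$ curve that converges to a minimizer $p'$ of $h$ [Bru75]. The function $u(t)=h(\gamma(t))$ satisfies $u'=-\|\nabla h(\gamma)\|^2$, so
$$\int_0^\infty\|\nabla h(\gamma)\|\,\|\gamma'\|\,dt=h(x).$$
Under strong convexity, $p'=p$ and $\|\nabla h(\gamma)\|\ge\sqrt{2\lambda u}$. Thus $\|\gamma'\|\le-u'/\sqrt{2\lambda u}$ while $u>0$, and
$$\int_0^\infty\|\gamma'\|\,dt\le\sqrt{2h(x)/\lambda}.$$

Put $I=\int_0^\infty\|\nabla Z(\gamma)\|\,\|\gamma'\|\,dt$. By Minkowski's integral inequality, $\|I\|_{L^2}$ is at most the right side of (1). In particular, $I$ is almost surely finite.

The map $t\mapsto Z(\gamma(t))$ is then everywhere differentiable with an integrable derivative, so the fundamental theorem of calculus applies [Rud87, Theorem 7.21]. Letting $t\to\infty$ and using the continuity of $Z$ gives $|Z(x)-Z(p')|\le I$. This proves (1).

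If $a=0$, the length bound is not needed. Moreover, $\nabla h$ vanishes on the segment from $p'$ to $p$. The same argument on that segment shows that $Z(p')=Z(p)$ almost surely. □

## C Proof of Theorem 1

We first construct a solver that uses only differences of values.

**Lemma 3.** *Let $h$ be differentiable and convex, with minimum value $h(p)=0$. Suppose that $p$ lies in a known ball $\mathcal B$ on which $h\le H\tau$, where $H\ge2$ and $\tau>0$ are known. Suppose that for all $x,x'\in\mathcal B$ one can draw an unbiased estimate of $h(x)-h(x')$ with standard deviation at most $h(x)+h(x')+\tau$.*

*Then $\mathcal O(d^7\ln^3(H)\ln(dH/\delta))$ draws produce a point $z\in\mathcal B$ that satisfies $h(z)\le27d\tau$ with probability at least $1-\delta$.*

*Proof.* Starting from $\mathcal B$, we maintain an ellipsoid that contains $\mathcal S=\{u\in\mathcal B:h(u)\le\tau\}$. We describe one round, assuming that all estimates succeed. Choose affine coordinates in which the ellipsoid is the unit ball. The noise hypothesis is unchanged by this choice.

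Let $J=\lceil\log_2(2H)\rceil$. For $0\le j\le J$, define
$$Q_j=\mathrm{conv}\Big\{\pm\frac{j\,e_i}{4dJ}:1\le i\le d\Big\},\qquad M_j=\tau+\max_{Q_j}h.$$
If a vertex of $Q_J$ lies outside $\mathcal B$, a hyperplane separating it from $\mathcal B$ gives a shallow cut, and the round ends. Otherwise $Q_J\subseteq\mathcal B$, and we take the following three steps.

*Step 1: find a point near which $h$ is controlled.* For every $j$ and every vertex $x$ of $Q_j$, estimate $h(x)-h(0)$ within $M_j/5$. Each draw has standard deviation at most $2M_j$, so a robust mean with $\alpha=1/10$ suffices. Let $\hat m_j$ be the maximum of zero and the estimates for $Q_j$. Then
$$|\hat m_j+\tau+h(0)-M_j|\le M_j/5.\tag{10}$$

Since $\hat m_0+\tau\ge\tau$ and $\hat m_J+\tau\le2H\tau$, we can pick $j<J$ with $\hat m_{j+1}+\tau\le2(\hat m_j+\tau)$. By (10) and $h(0)\ge0$, this implies $M_{j+1}\le3M_j$.

Let $z$ be the vertex of $Q_j$ with the largest estimate, and put $W=h(z)+\tau$. Then $W\ge3M_j/5$. The set $Q_{j+1}=Q_j+Q_1$ contains $\mathbb B(z,\rho)$, where $\rho=1/(4d^{3/2}J)$. Hence $0\le h\le5W$ on that ball. By convexity, $\|\nabla h\|\le10W/\rho$ on $\mathbb B(z,\rho/2)$.

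*Step 2: estimate a cut.* Let $r=\rho/40$, and let $\bar g$ be the average of $\nabla h$ over $\mathbb B(z,r)$. For $\omega$ uniform on the unit sphere, the divergence theorem gives
$$\bar g=\frac dr\,\mathbb E\big[(h(z+r\omega)-h(z))\,\omega\big].$$
Replacing the difference by one draw gives an unbiased estimate of $\bar g$ with $L^2$ norm at most $8dW/r$. A robust mean with $\alpha=r/(64d)$ therefore gives $\hat g$ with $\|\hat g-\bar g\|\le W/8$. Here $\alpha^{-2}\lesssim d^5J^2$.

Average the inequality $h(u)\ge h(w)+\langle\nabla h(w),u-w\rangle$ over $w\in\mathbb B(z,r)$. Jensen's inequality and the gradient bound give
$$h(u)\ge h(z)+\langle\bar g,u-z\rangle-W/4.$$
For $u\in\mathcal S$ we have $\|u-z\|\le2$ and $h(u)\le\tau$. Consequently,
$$\langle\hat g,z-u\rangle\ge h(z)-\tau-\frac W2=\frac{h(z)-3\tau}{2}.\tag{11}$$

*Step 3: stop or cut.* If $\|\hat g\|\le6d\tau$, then (11) with $u=p$ gives $h(z)\le27d\tau$, and we return $z$. Otherwise, every $u\in\mathcal S$ satisfies
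$$\langle\hat g,u\rangle\le\frac{\|\hat g\|}{4d}+\frac{3\tau}2\le\frac{\|\hat g\|}{2d},$$
and we make this shallow cut.

By convexity, $\mathcal S$ contains $p+(\mathcal B-p)/H$. Comparing volumes shows that there are $\mathcal O(d^2\ln H)$ rounds. Each uses $\mathcal O(dJ)$ robust estimates, and a union bound gives the stated cost. □

**Lemma 4** (PROX). *Suppose that Assumptions 1–3 and (6) hold. Given $y$ and $\lambda\ge\mu/4$, at most $D^C\ln(2/\delta)$ draws produce a point $x$ such that, with probability at least $1-\delta$,*
$$\|\nabla f(x)+\lambda(x-y)\|\le\tfrac18\big(s+\|\nabla f(x)\|\big).\tag{12}$$

*Proof.* Let $h$ be $f+\frac\lambda2\|\cdot-y\|^2$ minus its minimum value. Let $p$ be its minimizer, and put
$$G=s+\|\nabla f(p)\|=s+\lambda\|y-p\|.$$

*Step 1: approximate $p$, given a bound on $G$.* Suppose that a positive number $\hat G\ge G$ is known, and let $\eta\in(0,1)$. By (6) and (7), Lemma 1 applies with $a=\hat G$ and $b=1$. It gives
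$$\|Z(x)-Z(p)\|_{L^2}\le2h(x)+\hat G^2/(2\lambda).$$
The quadratic part of $h$ is known. One draw therefore estimates $h(x)-h(x')$ without bias, with standard deviation at most $2h(x)+2h(x')+\hat G^2/\lambda$.

Take
$$\mathcal B=\mathbb B(y,\hat G/\lambda),\qquad\tau=\frac{\eta^2\hat G^2}{54d\lambda},\qquad H=\frac{540d\kappa}{\eta^2}.$$
The ball contains $p$. Since $L+\lambda\le5\kappa\lambda$, we have $h\le H\tau$ on it. Averages of $\lceil(54d/\eta^2)^2\rceil$ draws satisfy the noise hypothesis of Lemma 3. That lemma and strong convexity give a point $x$ with
$$\lambda\|x-p\|\le\eta\hat G,\tag{13}$$
at a cost of $(D/\eta)^C\ln(2/\delta)$ draws.

*Step 2: estimate $G$.* Let $\hat g$ be a $\frac12$-estimate at $y$, and set $\hat G=2(s+\|\hat g\|)$. By (7) and smoothness,
$$\|\nabla f(p)\|\le\|\nabla f(y)\|\le5\kappa\|\nabla f(p)\|.$$
Thus $G\le\hat G\le15\kappa G$. If $\hat G=0$, return $y$.

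Otherwise, apply Step 1 with $\eta=1/8$ and replace $\hat G$ by $s+\lambda\|x-y\|+\hat G/8$. The new value lies in $[G,G+\hat G/4]$. After $\mathcal O(\ln(e\kappa))$ repetitions, $G\le\hat G\le2G$.

*Step 3: make the residual small.* Let $m=\lceil\log_2(4\kappa)\rceil$, $\lambda_j=2^j\lambda$ and $\zeta=\hat G/(50(m+1))$. Start from $h_0=h$. For $j=0,\dots,m$, let $p_j$ be the minimizer of $h_j$, find $x_j$ with $\lambda_j\|x_j-p_j\|\le\zeta$, and set
$$h_{j+1}=h_j+\tfrac{\lambda_j}2\|\cdot-x_j\|^2.$$
Up to a constant, $h_j$ equals $f+\frac{\lambda_j}2\|\cdot-y_j\|^2$ for a known $y_j$. Since $\|\nabla h_{j+1}(p_j)\|\le\zeta$, inequality (7) gives
$$\|\nabla f(p_{j+1})-\nabla f(p_j)\|\le\zeta,\qquad\lambda\|p_{j+1}-p_j\|\le\zeta.$$
By induction, $s+\|\nabla f(p_j)\|\le2\hat G$. So Step 1, with the bound $2\hat G$ and $\eta=1/(100(m+1))$, does supply $x_j$.

As $\lambda_m\ge L$, we also have $\|\nabla f(x_m)-\nabla f(p_m)\|\le\zeta$. Therefore both $\|\nabla f(x_m)-\nabla f(p)\|$ and $\lambda\|x_m-p\|$ are at most $(m+1)\zeta\le G/25$. It follows that
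$$\|\nabla h(x_m)\|\le2G/25,\qquad s+\|\nabla f(x_m)\|\ge24G/25,$$
so $x_m$ satisfies (12). Step 1 was used $\mathcal O(\ln(e\kappa))$ times, and a union bound finishes the proof. □

We now define GUARD, which controls the expected gap when a routine fails. Given $X$ and $\delta\le1/2$, compute $\lceil\log_2(1/\delta)\rceil$ independent averages $\bar g_i$ of eight gradient draws at $X$. Set
$$U=2\big(s+\max_i\|\bar g_i\|\big).$$
Then compute the candidate $Y$, possibly using $U$. Return $X^+=Y$ if $\|Y-X\|\le2U/\mu$, and $X^+=X$ otherwise.

**Lemma 5** (GUARD). *Suppose that the routine producing $Y$ succeeds with conditional probability at least $1-\delta$ whenever $U\ge s+\|\nabla f(X)\|$. Let $S$ be the event that this inequality holds and the routine succeeds. Then, given $X$,*
$$\mathbb EU^2\lesssim\ln(2/\delta)\,\big(s^2+L\Delta(X)\big),\tag{14}$$
$$\mathbb E\Delta(X^+)\le\mathbb E[\Delta(Y)\mathbf 1_S]+C\kappa^2\delta\ln(2/\delta)\,\big(\Delta(X)+s^2/\mu\big).\tag{15}$$

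*Proof.* For (14), bound the maximum of the squared norms by their sum and use $\|\nabla f(X)\|^2\le2L\Delta(X)$.

By Chebyshev's inequality, each $\bar g_i$ is a $\frac12$-estimate with probability at least $1/2$. Hence $U<s+\|\nabla f(X)\|$ has probability at most $\delta$. This gives
$$\mathbb P(S^c)\le2\delta,\qquad\mathbb E[U^2\mathbf 1_{S^c}]\le\delta\,\mathbb EU^2+\delta(s+\|\nabla f(X)\|)^2.$$

On $S$, a rejected candidate has $\|Y-X\|>2\|\nabla f(X)\|/\mu$, so $f(Y)\ge f(X)$ by strong convexity. Thus $\Delta(X^+)\le\Delta(Y)$ on $S$. On every outcome, smoothness gives $\Delta(X^+)\le2\Delta(X)+4LU^2/\mu^2$. Using this on $S^c$ proves (15). □

### C.1 Growth Condition

Consider one epoch started at $X$, allowing any $s\ge0$. Let $p$ be the exact proximal point for $\lambda=\mu/4$, and let $Y$ be the output of PROX. Comparing the proximal objective at $p$ and at $x^*$ gives $\|p-X\|\le\|x^*-X\|$. Hence $\|\nabla f(p)\|^2\le\mu\Delta(X)/8$.

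On success, (7) and (12) give $\|\nabla f(Y)\|\le(8\|\nabla f(p)\|+s)/7$. Therefore
$$\Delta(Y)\le\frac{\|\nabla f(Y)\|^2}{2\mu}\le\frac8{49}\Delta(X)+\frac{s^2}{49\mu}.$$
Taking $\delta=c\kappa^{-3}$ in Lemmas 4 and 5 yields $\mathbb E\Delta(X^+)\le\Delta(X)/2+s^2/(2\mu)$. By induction,
$$\mathbb E\Delta(X_{k+1})\le2^{-k}\Delta(X_1)+s^2/\mu.\tag{16}$$
For $s=0$ this is (2).

**Complexity Analysis:** An epoch uses at most $D^C$ draws, and each draw costs $\lceil1+\sigma_1^2\rceil$ calls.

### C.2 Weak Growth Condition

Removing the last term of (16) by larger batches would multiply the statistical term by $D^C$. The next lemma avoids this.

**Lemma 6** (REFINE). *Let $n\ge2$ be an integer, let (6) hold with $s>0$, and suppose that $\|\nabla f(X)\|\le\kappa ns$. There is a routine that uses $\mathcal O(n)+(2d\ln(e\kappa n))^C$ draws and returns $Y$ such that its success event $S$ satisfies*
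$$\mathbb P(S)\ge1-(\kappa n)^{-3},\qquad\mathbb E[\Delta(Y)\mathbf 1_S]\le\frac{56s^2}{\mu n}.$$

*Proof.* Fix a large absolute constant $C_0$. Choose an integer $P\le(2d\ln(e\kappa n))^C$ with $P\ge C_0d^3\ln^2(\kappa nP)$, and set
$$T=P^{14},\qquad b=\lceil n/T\rceil,\qquad\lambda=\mu b,\qquad\epsilon=\frac{s^2}{\mu bT}\le\frac{s^2}{\mu n}.$$

To *probe* a point $z$, run PROX$(z,\lambda)$ on averages of $T$ draws. This replaces $s$ by $s'=s/\sqrt T$, for which $s'^2/\lambda=\epsilon$. A successful probe returns $x$ satisfying the hypothesis of Lemma 2. We use the notation $v,q,\psi$ of that lemma, so that
$$q\ge\max\{\Delta(x),\ \|v\|^2/\lambda,\ \epsilon,\ \tfrac\mu4\|z-x^*\|^2\}.\tag{17}$$
Each probe and each estimate below is given failure probability $(\kappa nP)^{-C}$.

*Step 1: compute a preconditioner.* Let $\rho=\sqrt{\epsilon/\lambda}$. We maintain an ellipsoid $E=z_0+A\,\mathbb B(0,1)$ containing $\mathbb B(x^*,\rho)$, starting from $\mathbb B(X,\kappa ns/\mu+\rho)$.

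In each round, probe the $2d$ points $z=z_0\pm Ae_i/(4d)$. At each returned point $x$, compute an $\alpha$-estimate $\hat g$ with $\alpha^2=P/(bT)$. By (17),
$$\|\hat g-v\|\le\sqrt{P\mu\epsilon}+\sqrt{P\mu q/T}.$$
For $u\in\mathbb B(x^*,\rho)$, we have $\psi(u)\le\epsilon$ and $\|z-u\|\le3\sqrt{q/\mu}$. So (9) gives
$$\langle\hat g,z-u\rangle\ge\frac q4-2\epsilon-3\sqrt{P\epsilon q}-3q\sqrt{P/T}\ge\frac q8-38P\epsilon.\tag{18}$$

If some probe has $\|A^\top\hat g\|>152dP\epsilon$, then (18) implies
$$\langle\hat g,u-z_0\rangle\le\|A^\top\hat g\|/(2d)\quad\text{for all }u\in\mathbb B(x^*,\rho).$$
We make this shallow cut and begin a new round. The initial radius is $(1+\kappa nb\sqrt T)\rho$, so there are $\mathcal O(d^2\ln(\kappa nP))$ cuts.

If there is no such probe, Step 1 ends. Then (18) with $u=x^*$ gives $q\le2736dP\epsilon\le P^2\epsilon$ at all $2d$ probes. Keep one of the returned points and call it $x_0$, so that $\Delta(x_0)\le P^2\epsilon$.

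The convex hull of the probed points contains $z_0+A\,\mathbb B(0,1/P)$, so $\psi\le P^2\epsilon$ on this set. By (8),
$$\|A\|\le2P^2\sqrt{\epsilon/\mu}.\tag{19}$$
Define $x^\circ=x^*+P^{-2}(z_0-x^*)\in E$. By convexity, $\psi\le\epsilon$ on $x^\circ+A\,\mathbb B(0,P^{-3})$.

Now consider a successful probe at any $z\in E$, and write $V=\|A^\top v\|$. Applying (9) over the last ellipsoid, and also at $u=x^*$, gives
$$\langle v,z-x^\circ\rangle\ge\frac q4+\frac V{P^3}-2\epsilon,\qquad q\le8V+4\epsilon.\tag{20}$$
From (8), (17) and (19),
$$\mu\|z-x^\circ\|^2\le16\min\{q,P^4\epsilon\}.\tag{21}$$

*Step 2: take clipped steps.* Let $z_1=z_0$ and $\Gamma=P^{10}\epsilon$, and define
$$M_t=\frac{\mu t(t+1)}{256}I+T^2\epsilon\,(AA^\top)^{-1}.$$
For $t=1,\dots,T$, do the following.

1. Probe $z_t$ to obtain $x_t$.
2. Compute an $\alpha$-estimate $\hat g$ at $x_t$ with $\alpha=\min\{1,\sqrt{P/b}\}$. Put $\hat V=\|A^\top\hat g\|$ and $w=\min\{1,\Gamma/\hat V\}$.
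3. Let $g_t$ be the average of $2048b$ fresh gradient draws at $x_t$.
4. Let $z_{t+1}$ be the projection of $z_t-twM_t^{-1}g_t$ onto $E$ in the $M_t$-norm.
5. Set $y_t=x_t$ if $w=1$, and $y_t=x_0$ otherwise.

Return $Y=\sum_tt\,y_t/\sum_tt$.

Let $S_t$ be the event that all probes and estimates made before drawing $g_t$ succeed, and let $S=S_T$. On $S_t$, (17), (19) and (20) give
$$|\hat V-V|\le2P^{5/2}\big(P^7\epsilon+\sqrt{\epsilon q}\big)\le\frac V2+\big(2P^{19/2}+16P^5+4P^{5/2}\big)\epsilon\le\frac{V+\Gamma}2.$$
Consequently,
$$wV\le3\Gamma,\qquad\text{and}\qquad wV\ge\Gamma/3\ \text{ if }w<1.\tag{22}$$

Write $\mathbb E_t$ for the expectation over $g_t$. Splitting $g_t$ into its mean and its noise, and using (6), (17) and (22), we get
$$\frac{t^2w^2}2\,\mathbb E_t\|g_t\|^2_{M_t^{-1}}\le\frac{t^2w^2V^2}{2T^2\epsilon}+\frac{w^2(s^2+\|v\|^2)}{16\mu b}\le\frac{twV}{2P^3}+\frac{T\epsilon+wq}{16}.$$
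Let $\Phi_t=\frac12\|z_{t+1}-x^\circ\|^2_{M_t}$. Projection does not increase the distance to $x^\circ$, so (20) yields
$$\mathbb E_t\Phi_t-\Phi_{t-1}\le\frac{\mu t}{256}\|z_t-x^\circ\|^2-\frac{3twq}{16}-\frac{twV}{2P^3}+3T\epsilon.$$

If $w=1$, then (21) bounds the right side by $-tq/8+3T\epsilon$. If $w<1$, then (21) and (22) bound it by
$$t\Big(\frac{P^4}{16}-\frac{P^7}{6}\Big)\epsilon+3T\epsilon\le-tP^2\epsilon+3T\epsilon.$$
In both cases,
$$\mathbb E_t\Phi_t-\Phi_{t-1}\le-\frac t8\Delta(y_t)+3T\epsilon.$$

The events $S_t$ decrease, $\Phi_t\ge0$, and $\Phi_0\le T^2\epsilon/2$ on $S_1$. Multiplying by $\mathbf 1_{S_t}$, taking expectations and summing gives
$$\sum_tt\,\mathbb E[\Delta(y_t)\mathbf 1_S]\le28T^2\epsilon.$$
By convexity, $\mathbb E[\Delta(Y)\mathbf 1_S]\le56\epsilon$.

*Cost.* The estimates of Step 1 use $\mathcal O(d^3\ln^2(\kappa nP)\,bT/P)=\mathcal O(bT)$ draws. The estimates and averages of Step 2 use $\mathcal O(bT+PT)$ draws. There are $\mathcal O(T)$ probes, each using $TD^C\ln(\kappa nP)$ draws. Since $bT\le n+T$, the cost bound follows. A union bound gives the probability of $S$. □

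We now prove part (ii) of Theorem 1. By (16), $X=X_{K+1}$ satisfies $\mathbb E\Delta(X)\le\varepsilon/2+s^2/\mu$. If $s^2\le\mu\varepsilon/2$, we are done. Otherwise $\mathbb E\Delta(X)\le2s^2/\mu$.

In the final call of GUARD, take $\delta=(\kappa n)^{-3}$ and run REFINE with
$$\tilde s=\max\{s,\ U/(\kappa n)\}$$
in place of $s$. The hypotheses of Lemma 6 hold whenever $U\ge s+\|\nabla f(X)\|$. By (14), $\mathbb E[\tilde s^2\mid X]\lesssim s^2+\mu\Delta(X)$. Lemmas 5 and 6 then give
$$\mathbb E\Delta(X^+)\lesssim\frac{\mathbb E\Delta(X)+s^2/\mu}{n}\lesssim\frac{s^2}{\mu n}.$$
Thus $\mathbb E\Delta(X^+)\le\varepsilon$ when the constant in the definition of $n$ is large enough.

**Complexity Analysis:** The second term in the cost of Lemma 6 satisfies
$$(2d\ln(e\kappa n))^C\le D^C(1+\ln n)^C\le D^{2C}+(1+\ln n)^{2C}\lesssim D^{2C}+n.$$
Also, $\lceil1+\sigma_1^2\rceil\,n\lesssim\sigma_0^2/(\mu\varepsilon)$. Adding the cost of the $K$ epochs proves (3). □

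## D Proof of Theorem 2

*Proof.* Here (6) holds with $s=0$. Apply Lemma 1 with $h=\Delta$, $a=0$ and $b=1$. It shows that one draw estimates $f(x)-f(x')$ with standard deviation at most $\Delta(x)+\Delta(x')$.

Apply Lemma 3 with $\tau=\varepsilon/(54d)$, $H=M/\tau$ and $\delta=\varepsilon/(2M)$. On success, the gap is at most $\varepsilon/2$. The output always lies in the given ball, so failure contributes at most $\delta M=\varepsilon/2$ to the expected gap. □

## E Proof of Theorem 3

### E.1 Upper Bound

Split the samples into three groups of $n=\lfloor N/(3\lceil1+\sigma_1^2\rceil)\rfloor$ draws. Put $\alpha=1/100$. At any fixed point, one group supplies an $\alpha$-estimate with probability at least $1-2e^{-cn}$. The hypothesis on $N$ gives $n\ge Cd\ln(2d\kappa)$ with a large constant $C$.

*Step 1: locate $x^*$ with the first group.* Let $R_j=2^{-j}\sqrt{2\Delta_1/\mu}$. Fix cubic lattices $\mathcal G_j$ with covering radii $R_j/(8\kappa)$. The deterministic set
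$$\bigcup_{0\le j<n}\big(\mathcal G_j\cap\mathbb B(x^*,3R_j)\big)$$
has at most $n(1+24\kappa\sqrt d)^d$ points. With probability at least $1-e^{-cn}$, the first group gives $\alpha$-estimates $\hat g$ at all of them. Assume this event.

Set $y_0=X_1$. While $j<n$ and $\mu R_j\ge s$, let $y_{j+1}$ minimize $\|\hat g\|$ over $\mathcal G_j\cap\mathbb B(y_j,2R_j)$.

We show by induction that $\|y_j-x^*\|\le R_j$. This holds for $j=0$ by strong convexity. If it holds for $j$, then all candidates lie in $\mathbb B(x^*,3R_j)$. The candidate nearest to $x^*$ has gradient norm at most $\mu R_j/8$. Hence
$$\mu\|y_{j+1}-x^*\|\le\|\nabla f(y_{j+1})\|\le\frac{(1+\alpha)\mu R_j/8+2\alpha s}{1-\alpha}\le\frac{\mu R_j}2.$$

Let $y$ and $R$ be the final point and radius, and set $\bar s=\max\{s,\mu R\}$. Then
$$x^*\in\mathcal B:=\mathbb B(y,\bar s/\mu),\qquad\bar s^2\le s^2+2\cdot4^{-n}\mu\Delta_1.\tag{23}$$

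*Step 2: solve all proximal problems with the second group.* Take a cubic lattice of covering radius $\alpha\bar s/(\mu(\kappa+n))$, and let $\mathcal G$ be its intersection with $\mathbb B(y,4\bar s/\mu)$. This set is independent of the second group and has at most $(1+400(\kappa+n)\sqrt d)^d$ points. With probability at least $1-e^{-cn}$, the second group gives $\alpha$-estimates $\hat g$ throughout $\mathcal G$. Assume this event too.

Given any $z\in\mathcal B$ and $\lambda\in[\mu,\mu n]$, select $x\in\mathcal G$ such that
$$\|\hat g(x)+\lambda(x-z)\|\le4\alpha(\bar s+\|\hat g(x)\|).\tag{24}$$
Such a point exists. Indeed, the proximal map is nonexpansive and fixes $x^*$, so the exact proximal point of $z$ lies in $\mathbb B(y,3\bar s/\mu)$. Its nearest lattice point has $\|\nabla f(x)+\lambda(x-z)\|\le\alpha\bar s$, and therefore satisfies (24).

Conversely, (24) implies
$$\|\nabla f(x)+\lambda(x-z)\|\le6\alpha(\bar s+\|\nabla f(x)\|).$$
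So Lemma 2 applies with $s'=\bar s$.

*Step 3: take extragradient steps with the third group.* Start at $z_{512}=y$. For $t=512,\dots,511+n$, put $\lambda_t=\mu t/512$ and $\gamma_t=1/(8\lambda_t)$. Obtain $x_t$ from Step 2 with $(z_t,\lambda_t)$, and take one fresh gradient draw $g_t$ at $x_t$. Let $z_{t+1}$ be the projection of $z_t-\gamma_tg_t$ onto $\mathcal B$.

Write $r_t=\|z_t-x^*\|$, and let $q_t$ be the quantity $q$ of Lemma 2. Then $\mathbb E_t\|g_t\|^2\le2\lambda_tq_t$ and $q_t\ge\Delta(x_t)/2+\mu r_t^2/8$. By (9),
$$\mathbb E_tr_{t+1}^2\le r_t^2-\frac{\gamma_tq_t}4+16\gamma_t^2\bar s^2\le\Big(1-\frac2t\Big)r_t^2-\frac{8\Delta(x_t)}{\mu t}+\frac{C\bar s^2}{\mu^2t^2}.$$
Multiply by $t(t-1)$ and sum, using $r_{512}\le\bar s/\mu$. Given the first two groups, this yields
$$\sum_t(t-1)\,\mathbb E\Delta(x_t)\lesssim n\bar s^2/\mu.$$
Hence $\widehat X=\sum_t(t-1)x_t/\sum_t(t-1)$ has conditional expected gap $\mathcal O(\bar s^2/(\mu n))$.

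It remains to account for the two failure events. If no point satisfies (24), the method selects any point of $\mathcal G$. On every outcome, $\|\widehat X-X_1\|\le4R_0+4\bar s/\mu$, so $\Delta(\widehat X)\lesssim\kappa(\Delta_1+s^2/\mu)$. Altogether,
$$\mathbb E\Delta(\widehat X)\lesssim\frac{\bar s^2}{\mu n}+\kappa e^{-cn}\Big(\Delta_1+\frac{s^2}\mu\Big).$$
Now (23), $n\ge C\ln(2\kappa)$ and $s^2/n\lesssim\sigma_0^2/N$ give (4).

### E.2 Lower Bound

We use the standard two-point argument. Take $X_1=0$ and
$$f_\pm(x)=\frac\mu2\|x\mp ae_1\|^2,\qquad\frac{\mu a^2}2\le\Delta_1.$$
Both functions satisfy Assumptions 1 and 2 for every $\kappa\ge1$ and have minimum value zero. Their average is at least $\mu a^2/2$ everywhere.

First take $\mu a^2/2=\Delta_1$ and $F=\xi f_\pm/\pi$, where $\xi$ is Bernoulli with mean $\pi=1/(1+\sigma_1^2)\le1/2$. The gradient variance is $\sigma_1^2\|\nabla f_\pm\|^2$. All $N$ sampled functions vanish with probability $(1-\pi)^N\ge e^{-2\pi N}$. On that event the output does not depend on the sign, which gives the first term of (5).

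Next take $a=\min\{\sqrt{2\Delta_1/\mu},\ \sigma_0/(2\mu\sqrt N)\}$ and $F=f_\pm+\sigma_0\xi x_1$, with $\xi$ standard normal. The Kullback–Leibler divergence between the two laws of the $N$ observations is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The expected gap, averaged over the sign, is therefore at least $\mu a^2/4$. This is the second term of (5). □
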